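\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\acrit}{\alpha_{\mathrm{crit}}}
\newcommand{\psat}{P(\mathrm{SAT})}
\newcommand{\punsat}{P(\mathrm{UNSAT})}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Jammed Parisi Ansatz Below Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random constraint satisfaction problem below its threshold can still be
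unsatisfiable by accident. We determine the probability of this accident, to
exponential order, for the spherical perceptron with Gaussian patterns. The
result holds at every margin, including the negative margins where the problem
is not convex. The rate is given by the action of the jammed Parisi ansatz of
Winer and Herderschee, with the sign of the replica number reversed. The
formula contains a second threshold $\alpha_0<\acrit$, and we prove it at every
density $\alpha<\acrit$ other than $\alpha_0$. Between the two thresholds the
rate is positive and finite, and it vanishes quadratically at $\acrit$. Below
$\alpha_0$ the probability decays faster than any exponential. At negative
margin, this gives the exponential rate of the probability that a Gaussian
polytope with proportionally many vertices contains a given centered ball. No
assumption is made about replica symmetry breaking.
\end{abstract}

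\tableofcontents

\section{Introduction}\label{sec:intro}

A random system of $M$ constraints on $N$ variables usually has a threshold. It
is satisfiable with high probability when $\alpha=M/N$ is below some $\acrit$,
and unsatisfiable above it. Each phase has rare exceptions, and their
probability measures how unusual a given set of constraints is.

We study these exceptions for the \textit{spherical perceptron}. Let $G$ be an
$M\times N$ matrix of independent standard Gaussians, with
$M=\lfloor\alpha N\rfloor$, and fix a margin $\sigma\in\R$. The instance is
satisfiable if some $x\in\R^N$ obeys
\begin{equation}
 |x|=1,\qquad (Gx)_\mu>\sigma\quad\text{for }\mu=1,\dots,M .
\end{equation}
For $\sigma\ge0$ the problem is convex, and its threshold was found by Gardner
\cite{Gardner} and proved in Ref.~\cite{ST}. For $\sigma<0$ it is a model of
jamming with replica symmetry breaking \cite{FPSUZ}. Its typical behavior has
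recently been put on a rigorous footing: see Refs.~\cite{OAfree,CM} for the
free energy, and Ref.~\cite{OAjam} for the threshold and the jamming exponents
at $\sigma=-1$.

Winer and Herderschee \cite{WH} introduced the jammed Parisi ansatz (JPA) to
predict $\psat$ above the threshold. They also raised the opposite question,
the size of $\punsat$ below the threshold, and pointed out that convex duality
gives access to it when $\sigma\ge0$. For $\sigma<0$ there is no such duality.
In that case UNSAT means that the caps excluded by the constraints, each
smaller than a hemisphere, cover the sphere. Equivalently, the convex hull of
the rows of $G$ contains the centered ball of radius $|\sigma|$.

The same barrier appears in the literature on coverings. Wendel \cite{Wendel}
found the covering probability for hemispheres. B\"urgisser, Cucker and Lotz
\cite{BCL} found it for equal caps larger than a hemisphere, and obtained a
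one-sided bound for smaller ones. In spin glass language, $\punsat$ is the tail
in which \emph{every} state is unusually bad. The opposite tail of the ground
state energy is treated in Ref.~\cite{CGKLM}. For our tail there are results
for quadratic Hamiltonians \cite{DZ}, superexponential bounds for spherical
models without a field \cite{HS}, and replica predictions \cite{LFL}. We know
of no earlier determination of the rate of $\punsat$ at any $\sigma<0$.

To state the answer we write the JPA in terms of a susceptibility. A
\textit{profile} on $[t,1]$ is a continuous concave function $\chi$ that is
positive at $t$ and on $[t,1)$. A \textit{force} is a nonnegative
square-integrable martingale $\lambda_\tau=\lambda_t+\int_t^\tau\varphi\,dW$,
where $W$ is a Brownian motion. Define
\begin{align}
 \Phi_\chi(t,x)&=\inf_\lambda\E\Big[\lambda_1(x-\sigma+W_1-W_t)
 +\frac12\chi(t)\lambda_t^2+\frac12\int_t^1\chi\varphi^2\,d\tau\Big],
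 \label{eq:Phi}\\
 S(\chi)&=\frac12\int_0^1\frac{dt}{\chi(t)}+\alpha\,\Phi_\chi(0,0).
 \label{eq:S}
\end{align}
For piecewise linear $\chi$, the function $\Phi_\chi$ is given by the usual
Parisi recursion (Lemma~\ref{lem:CH}). The profile $\chi=\gamma+1-t$ gives the
replica symmetric JPA action of Ref.~\cite{WH}. The slopes
$-1,-\tilde m_0,-\tilde m_1,\dots$ give its symmetry-breaking versions. The
first slope, $-1$, records that the replica number tends to zero from above.
We allow slopes up to $+1$, which formally sends it to zero from below.
(Negative replica numbers were used to describe overfrustrated samples in
Ref.~\cite{DFM}.) Set
\begin{equation}\label{eq:I}
 I(\alpha,\sigma)=\sup_{c>0}\ \inf\big\{S(\chi):\ \chi(0)=c,\ \chi'\le1\big\},
\end{equation}
and define two thresholds,
\begin{equation}
\begin{split}
 \acrit&=\inf\{\alpha>0: S(\chi)<0\text{ for some nonincreasing profile}\},\\
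 \alpha_0&=\inf\{\alpha>0: S(\chi)<0\text{ for some profile}\}.
\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\sigma\in\R$. Then $0\le\alpha_0<\acrit<\infty$, and $\punsat\to1$ for
$\alpha>\acrit$. For every $0<\alpha<\acrit$ with $\alpha\ne\alpha_0$,
\begin{equation}\label{eq:main}
 \lim_{N\to\infty}\frac1N\log\punsat=-I(\alpha,\sigma).
\end{equation}
The rate is infinite for $\alpha<\alpha_0$. It is positive and finite for
$\alpha_0<\alpha<\acrit$, and lies between two positive multiples of
$(\acrit-\alpha)^2$ as $\alpha\uparrow\acrit$. Finally, $\alpha_0\ge1$ when
$\sigma\le0$, and $\alpha_0=0$ when $\sigma>0$.
\end{theorem}

The proof treats the problem as a game. A solver reveals $G$ one direction at a
time, and an adversary pays in entropy to distort what is revealed. We give the
solver a strategy that succeeds unless the adversary pays $NI$. We then give
the adversary a strategy that costs $NI$ and defeats every point of the sphere.

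Several tools are borrowed. Martingale forms of the Parisi formula go back to
Mourrat \cite{Mourrat}. For the perceptron, a jointly convex problem over
nonnegative martingales, and an interpolation based on concavity of the row
term, appear in Ref.~\cite{OAjam}. Concentration from many orthogonal replicas
is an idea of Subag \cite{Subag}, used for lower tails in Ref.~\cite{HS}. The
adversary tilts an iteration of Bolthausen's type \cite{Bolthausen}, on which
Ding and Sun \cite{DS} conditioned in the Ising perceptron. The new parts are
the formula \eqref{eq:I} and the analysis of the two strategies.

Section~\ref{sec:band} sets up the action around a partial solution and states
what we need about typical instances. Section~\ref{sec:solver} proves the upper
bound on $\punsat$, and Section~\ref{sec:adversary} proves the lower bound.
Section~\ref{sec:thresholds} studies the two thresholds and the order of the
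transition. The facts about typical instances are proved in
Appendix~\ref{app}.

\section{The Parisi Ansatz Around a Partial Solution}\label{sec:band}

We write $y_-=\max(-y,0)$. Primes on $\Phi$ are derivatives in $x$.

\subsection{Converting to the Parisi recursion}

\begin{lemma}\label{lem:CH}
Let $w$ be a profile on $[t,1]$ with $w(1)>0$, and let $\Phi=\Phi_w$. The
infimum in Eq.~\eqref{eq:Phi} is attained at a unique force.
\begin{enumerate}
\item[(a)] $\Phi(t,\cdot)$ is concave and tends to $0$ at $+\infty$. Its
derivative is $1/w(t)$-Lipschitz, and $\lambda_t=\Phi'(t,x)$. If $t<1$, then
$\Phi<0$ and $\lambda_t>0$.
\item[(b)] If $w$ has slope $k$ on $[t,q]$, then for $\tau\in[t,q]$
\begin{equation}\label{eq:CH}
 \Phi(\tau,x)=-\frac1k\log\E\,e^{-k\Phi(q,\,x+W_q-W_\tau)},
\end{equation}
read as a plain average if $k=0$. On this interval
$\lambda_\tau=\Phi'(\tau,X_\tau)$ and $\varphi_\tau=\Phi''(\tau,X_\tau)$, where
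$X_t=x$ and $dX=dW-k\lambda\,d\tau$. The law of $X$ is Wiener measure
reweighted by $e^{-k\Phi(q,X_q)}$.
\item[(c)] $w(\tau)^2\,\E\varphi_\tau^2$ is nondecreasing, up to a null set, on
the interval where $w$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective is uniformly convex in $\lambda_1\in L^2$, which gives existence
and uniqueness. Suppose first that $w$ is piecewise linear. Define $\Phi$ from
$\Phi(1,x)=-(x-\sigma)_-^2/2w(1)$ by using Eq.~\eqref{eq:CH} on each piece.
Then
\[
 \partial_\tau\Phi+\tfrac12\Phi''-\tfrac12w'\Phi'^2=0 .
\]
The bounds $-1/w\le\Phi''\le0$ propagate backward. This is clear for $k=0$.
Otherwise put $\Delta=q-\tau$. The tilted Gaussian measure in
Eq.~\eqref{eq:CH} has a potential with curvature between $1/\Delta$ and
$w(\tau)/(\Delta w(q))$. By the Brascamp--Lieb and Cram\'er--Rao inequalities
its variance $v$ lies between the reciprocals of these numbers, and
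$\Phi''=(\Delta-v)/(k\Delta^2)$.

Let $dX=dW-w'\Phi'd\tau$. By It\^o's formula $\lambda=\Phi'(\tau,X)$ is a
martingale with $\varphi=\Phi''$, and its objective value is $\Phi(t,x)$. The
gradient of the objective with respect to $\lambda_1$ is
\[
 x-\sigma+W_1-W_t+w(t)\lambda_t+\int_t^1w\,d\lambda
 =X_1-\sigma+w(1)\lambda_1=(X_1-\sigma)_+ .
\]
This is nonnegative and vanishes where $\lambda_1>0$, so $\lambda$ is the
minimizer. The process $a=-w\Phi''(\tau,X)$ takes values in $[0,1]$ and has
drift $(w'/w)(a-a^2)$. It is a submartingale where $w'\ge0$, which gives (c).

For general $w$, take piecewise linear interpolants whose nodes include the
endpoints of the intervals in (b) and (c). The minimizers converge in $L^2$ by
uniform convexity, and the values converge with error $o(1)(1+x^2)$. So the
formulas and bounds pass to the limit. Comparison with constant profiles shows
that $\Phi\to0$ at $+\infty$ and that $\Phi<0$ for $t<1$. The latter forces
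$\lambda\neq0$, hence $\lambda_t>0$.
\end{proof}

\subsection{The action of a band}

Suppose we have committed to a vector $m$ with $|m|^2=t$, and look for a
solution in the band $x=m+x'$, $x'\perp m$. The constraints feel the fields
$h=Gm$. There is also a subspace $U\subset\R^M$ on which the randomness of $G$
has been used up.

For vectors indexed by constraints we put
$\ip ab=N^{-1}\sum_\mu a_\mu b_\mu$, with norm $\|\cdot\|$. The Euclidean norm
is $|\cdot|$. In the large-$N$ limit such vectors become random variables, and
$\ip ab=\alpha\E ab$. The definitions below apply in both settings. Each
constraint now carries its own force, and $\ip\cdot\cdot$ includes the average
over $W$. For a softening parameter $\eta>0$, let
\begin{align}
 \cB_{t,h}(\lambda,\chi)&=\ip{\lambda_1}{h-\sigma+W_1-W_t}
 +\frac12\int_t^1\Big(\chi\|\varphi\|^2+\frac1\chi\Big)d\tau,\\
 \cL_{t,h,U}(\lambda,\chi)&=\cB_{t,h}(\lambda,\chi)
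 +\frac12\chi(t)\|P_U^\perp\lambda_t\|^2+\frac\eta2\|\lambda_1\|^2 ,
\end{align}
where $P_U^\perp$ projects onto $U^\perp$. Let $\cC_k$ be the set of profiles on
$[t,1]$ with slope at most $k$. The typical action and the tilted action are
\begin{equation}
 V(t,h,U)=\inf_{\lambda,\ \chi\in\cC_0}\cL,\qquad
 J(c;t,h,U)=\min_{\lambda,\ \chi\in\cC_1,\ \chi(t)=c}\cL .
\end{equation}
We will use four elementary properties.

\textit{Convexity.} $\cL$ is jointly convex in $(\lambda,1/\chi)$, because
$y^2/\theta$ is convex in $(y,\theta)$. Harmonic means of profiles are profiles,
so $J$ is a convex minimization. On sublevel sets $\|\lambda_1\|$ and
$\int1/\chi$ are bounded in terms of $\eta$, $\|h\|$ and the level. The minimum
is attained: along a minimizing subsequence the forces converge weakly and the
profiles converge locally uniformly on $[t,1)$. Taking $\lambda=0$ gives
$J(c)\le1/2c$. Also $J$ is upper semicontinuous in $c$, since one can raise $c$
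by adding a constant to $\chi$ and lower it by multiplying $\chi$ by a constant.

\textit{Decoupling.} We have
$\|P_U^\perp\lambda_t\|=\min_{\ell\in U}\|\lambda_t-\ell\|$. For fixed $\ell$
and $\chi$ the constraints decouple, and the minimum over $\lambda$ is
\begin{equation}\label{eq:decouple}
 \ip1{\Phi_{\chi+\eta}(t,h-\chi(t)\ell)}+\frac12\chi(t)\|\ell\|^2
 +\frac12\int_t^1\frac{d\tau}\chi .
\end{equation}
Thus $V$ depends only on the joint law of $h$ and the elements of $U$. It
decreases as $U$ grows, and is continuous along increasing sequences of
subspaces.

\textit{Scaling.} We have $\cB(k\lambda,\chi/k)=k\cB(\lambda,\chi)$ for $k>0$.
Rescaling time to $[0,1]$ and minimizing over $\chi\in\cC_0$ gives
\[
 V=\inf_\lambda\Big\{\ip{\lambda_1}{h-\sigma}+\frac\eta2\|\lambda_1\|^2
 +\sqrt{1-t}\;\mathcal R_U(\lambda)\Big\},\qquad
 |\mathcal R_U(\lambda)|\le(1+\sqrt\alpha)\|\lambda_1\| .
\]
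So $V$ is locally Lipschitz in $(\sqrt{1-t},h)$, uniformly in $U$.

\textit{First variation.} Put
\begin{equation}
 \Gamma(\tau)=\|P_U^\perp\lambda_t\|^2
 +\int_t^\tau\big(\|\varphi\|^2-\chi^{-2}\big).
\end{equation}
For $|\xi|\le C\chi$, the derivative of $\cL(\lambda,\chi+\eps\xi)$ at $\eps=0$
is
\begin{equation}\label{eq:var}
 \frac12\xi(t)\Gamma(t)+\frac12\int_t^1\xi\,d\Gamma .
\end{equation}
If we change the slope on an interval and keep $\chi$ fixed to the right of it,
this equals $-\frac12\int\xi'\Gamma$. So raising the slope where $\Gamma>0$, or
lowering it where $\Gamma<0$, decreases $\cL$. We call $(\lambda,\chi)$
\textit{stationary in} $\cC_k$ if Eq.~\eqref{eq:var} is nonnegative whenever
$\chi+\eps\xi\in\cC_k$ for small $\eps>0$. If a stationary pair has
$\chi(1)>0$, then $\xi=\pm1$ gives $\Gamma(1)=0$.

\begin{lemma}\label{lem:stat}
(a) Suppose $(\lambda,\chi)$ is stationary in $\cC_k$, $k\ge0$, and
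$\Gamma(t)>0$. Then $\Gamma$ has a first zero $q\le1$, and $\chi$ has slope $k$
on $[t,q]$.

(b) If $c$ is a local maximum of $J$, every minimizer for $J(c)$ is stationary
in $\cC_1$.
\end{lemma}

\begin{proof}
(a) If $\Gamma>0$ on $[t,\tau]$ with $\tau<1$, raising the slope toward $k$
there decreases $\cL$ unless the slope already equals $k$. If $\Gamma>0$ on all
of $[t,1)$, it follows that $\chi(1)>0$, and so $\Gamma(1)=0$.

(b) Write $j(s)=J(1/s)$ and $s=1/c$. Given $s_1$ near $s$, choose $s_2$ near $s$
with $s_1^2+s_2^2=s(s_1+s_2)$. Average the minimizers for $s_1$ and $s_2$ in
the variables $(\lambda,1/\chi)$. The resulting profile has slope at most
\[
 k=\frac{2(s_1^2+s_2^2)}{(s_1+s_2)^2}=1+O\big((s_1-s)^2\big).
\]
Dividing it by $k$ costs $O(k-1)$ and gives a profile in $\cC_1$ that starts at
$c$. Hence $j(s)\le\frac12j(s_1)+\frac12j(s_2)+O((s_1-s)^2)$. As
$j(s_2)\le j(s)$, we get $j(s_1)\ge j(s)-O((s_1-s)^2)$. Therefore
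$\cL(\lambda,\chi+\eps\xi)\ge J(c+\eps\xi(t))\ge J(c)-O(\eps^2)$.
\end{proof}

\subsection{Revealing the constraints}\label{sec:query}

Both strategies reveal $G$ by queries. At each stage we have subspaces
$E\subset\R^N$ and $U\subset\R^M$, initially zero, with $G^TU\subset E$. We know
$G$ on $E$ and $G^T$ on $U$. Given this information, $G$ acts on $E^\perp$ as
$P_U^\perp G'$, where $G'$ is a fresh Gaussian matrix.

To \textit{query} a vector $u\perp U$ with $\|u\|=1$, write
$P_E^\perp G^Tu=N\nu e$ with $|e|=1$ and $\nu>0$, and then reveal $Ge$. Add $u$
to $U$, obtaining $U'$, and add $e$ to $E$. By Gaussian conditioning,
\begin{equation}\label{eq:query}
 Ge=\nu u+P_{U'}^\perp z .
\end{equation}
Here $N\nu^2$ is chi-squared with $N-\dim E$ degrees of freedom, $z$ is standard
Gaussian in $\R^M$, and the two are independent of each other and of the past.
The component $P_{U'}z$ is auxiliary randomness.

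After boundedly many queries, take $m\in E$, $t=|m|^2\le1$ and $h=Gm$. The least
violation on the corresponding band is
\begin{equation}
 \cD(t,h,U)=\min_{|x'|^2=1-t}\big\|(h-\sigma+P_U^\perp G'x')_-\big\| .
\end{equation}
Call $(t,h)$ \textit{$\delta$-open} if
$\cB_{t,h}(\lambda,\chi)\ge-\delta\|\lambda_1\|$ for all forces and all
$\chi\in\cC_0$.

\begin{proposition}\label{prop:typ}
Let $G'$ have $N-O(1)$ columns, and let $h$ and $U$ be deterministic with
$\dim U=O(1)$.
\begin{enumerate}
\item[(a)] Fix $t\in[0,1]$. Suppose the joint empirical law of $h$ and an
orthonormal basis of $U$ converges in the Wasserstein distance $W_2$. Let $V$ be
the typical action of the limit. Then $\cD^2\ge-2\eta V-o(1)$ with probability
tending to one.
\item[(b)] Fix $\delta,K>0$. For large $N$, uniformly over $\delta$-open $(t,h)$
and over $U$, we have $P(\cD>3\delta)\le e^{-KN}$.
\end{enumerate}
\end{proposition}

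The proof is in Appendix~\ref{app}. Given $K$, we always choose $R\ge1$ so that
$P(|G|_{\rm op}>R\sqrt N)\le e^{-KN}$.

\section{The Strategy of the Solver}\label{sec:solver}

In this section we prove, for every $\alpha$ and $\sigma$, that
\begin{equation}\label{eq:upper}
 \limsup_{N\to\infty}\frac1N\log\punsat\le-I .
\end{equation}
By Proposition~\ref{prop:typ}(b), the solver has essentially won once it reaches
an open band. It steers toward one using the potential
\begin{equation}
 \cU(t,h,U)=\sup_{c\ge c_0}J(c;t,h,U),
\end{equation}
which estimates what the adversary still has to pay. We fix a large $K$ and
small $\delta,\eps\in(0,1)$. We then take $c_0$ small in terms of $\delta$, and
$\eta<\delta^2c_0/2$.

\subsection{A closed band offers a direction}

Let $(\lambda^*,\chi^*)$ be a minimizer for $J(c;t,h,U)$. Take a unit vector
$u\perp U$, and put $b=\ip u{\lambda^*_t}$ and $U'=U+\R u$. Then
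$\cL_{t,h,U}=\cL_{t,h,U'}+\frac c2\ip u{\lambda_t}^2$, and the first term is
convex. Replacing the second term by its tangent at $\lambda^*$ therefore does
not change the minimum. This gives
\begin{equation}\label{eq:tangent}
 J(c;t,h+cb\,u,U')=J(c;t,h,U)+\tfrac12cb^2 .
\end{equation}

\begin{lemma}\label{lem:dir}
Suppose $(t,h)$ is not $\delta$-open and $\cU\ge\eps$. Then the supremum is
attained at some $c\in(c_0,1/2\eps]$. For a minimizer at this $c$, the number
$b_*=\|P_U^\perp\lambda_t^*\|$ satisfies $b_*\ge\delta\eps/2$ and
$c^2b_*^2\le1-t$.
\end{lemma}

\begin{proof}
By scaling there are $\lambda$ and $\chi\in\cC_0$ with $\|\lambda_1\|=1$ and
$\cB<-\delta$. After replacing $\chi$ by $\min(\chi+\delta/2,2/\delta)$ we have
$\delta/2\le\chi\le2/\delta$ and $\cB\le-\delta/2$.

Put $L=\delta/2c_0$, and test $J(c_0)$ with the force $L\lambda$ and the profile
$\min(\chi/L,\,c_0+\tau-t)$. This gives
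\[
 J(c_0)\le-\frac{L\delta}2+\frac12\log\Big(1+\frac1{c_0}\Big)
 +\frac{(c_0+\eta)L^2}2
 \le-\frac{\delta^2}{16c_0}+\frac12\log\Big(1+\frac1{c_0}\Big)<0 .
\]
Since $J(c)\le1/2c$, the supremum is attained in $(c_0,1/2\eps]$.

Next replace the whole term $\frac c2\|P_U^\perp\lambda_t\|^2$ by its tangent at
$\lambda^*$, as above. Test with $(k\lambda,\chi/k)$, where
$k=\chi(t)/c\le2/\delta c$. We find
\[
 \eps\le J(c)\le-\frac{k\delta}2+\frac{\eta k^2}2+ckb_*\le\frac{2b_*}\delta .
\]
Finally, Lemma~\ref{lem:stat} gives $0=\Gamma(q)\ge b_*^2-(q-t)/c^2$.
\end{proof}

\subsection{The cost of one step}

Choose $\nu_0\in(0,1)$ so small that a query has $\nu<\nu_0$ with probability at
most $e^{-KN}$. Put $b=\nu_0\delta\eps/4$. Starting from $m=0$, the solver
repeats the following, making all choices measurably.
\begin{enumerate}
\item Stop if $(t,h)$ is $\delta$-open, or if $\cU<\eps$.
\item Otherwise take $c$ and $\lambda^*$ from Lemma~\ref{lem:dir}. Since
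$b\le b_*$, there is a unit vector $u\perp U$ with $\ip u{\lambda_t^*}=b$. Query
it.
\item Abort if $\nu\notin[\nu_0,R]$. Otherwise move to $m'=m+\rho e$, where
$\rho=cb/\nu$. Abort if $\|Gm'\|>R$.
\end{enumerate}
By Lemma~\ref{lem:dir} we have $t'=t+\rho^2<1$. Since $\rho\ge c_0b/R$, the
number of steps is bounded independently of $N$. The probability of aborting is
$O(e^{-KN})$.

\begin{lemma}\label{lem:step}
Let $\cU'$ be the potential after a step. Uniformly over the past,
\[
 \E\big[e^{-N\cU'};\ \text{no abort}\ \big|\ \text{past}\big]\le e^{-N\cU+o(N)} .
\]
\end{lemma}

\begin{proof}
Condition first on $\nu$. Put $\hat h=h+cb\,u$ and $c'=c+\rho^2$. By
Eq.~\eqref{eq:query} the new field is $h'=\hat h+\rho P_{U'}^\perp z$. It does
not depend on $P_{U'}z$, so at the cost of a factor $2$ we may assume
$\|P_{U'}z\|\le1$.

We have $\cU'\ge J(c';t',h',U')$. Let $(\lambda,\chi)$ attain this minimum, and
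put $\ell=P_{U'}\lambda_{t'}$. Then $\|\lambda_1\|\le C$, and
\[
 \ip{\lambda_1}{P_{U'}^\perp z}=\ip{\lambda_{t'}-\ell}z,\qquad
 P_{U'}^\perp\lambda_{t'}=\lambda_{t'}-\ell .
\]
Make these substitutions in $\cL$. At a cost $O(\theta)$, for any small
$\theta>0$, we can then move $(\ell,\chi)$ into a family that does not depend on
$z$ and whose size is bounded in $N$. For $\ell$, take a $\theta$-net of a ball
in $U'$. For $\chi$, first stop the force at time $\max(t',1-\theta^2)$. Before
that time the slope of $\chi$ is $O(\theta^{-2})$. Replace $\chi$ by the minimum
of $c'+\tau-t'$ and of all affine functions above $\chi$ with coefficients in a
fixed, sufficiently fine and large, finite grid. This decreases $\int1/\chi$,
and raises $\chi$ by at most $\theta$ before the force is stopped.

Minimizing over the force now shows that $N\cU'\ge\Xi-O(\theta N)$ for some
member of the family, where
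\[
 \Xi=\sum_\mu\Big[\Phi_{\chi+\eta}(t',\hat h_\mu-c'\ell_\mu+\rho z_\mu)
 -\rho\ell_\mu z_\mu+\frac{c'}2\ell_\mu^2\Big]+\frac N2\int_{t'}^1\frac1\chi .
\]
Fix a member, and extend $\chi$ to $[t,t']$ with slope $1$, so that
$\chi(t)=c$. Shift $z$ by $\rho\ell$ and apply Eq.~\eqref{eq:CH} with $k=1$:
\begin{align*}
 -\frac1N\log\E_ze^{-\Xi}
 &=\ip1{\Phi_{\chi+\eta}(t,\hat h-c\ell)}+\frac c2\|\ell\|^2
   +\frac12\int_{t'}^1\frac1\chi\\
 &\ge J(c;t,\hat h,U')-\frac12\log\frac{c'}c
 \ =\ \cU+\frac y2-\frac12\log\Big(1+\frac y{\nu^2}\Big).
\end{align*}
Here $y=cb^2$, and we used Eqs.~\eqref{eq:decouple} and \eqref{eq:tangent}.

It remains to average over $v=\nu^2$, whose density on $[\nu_0^2,R^2]$ is
$e^{o(N)}(ve^{1-v})^{N/2}$. We have
\[
 ve^{1-v}\,e^{-y}\Big(1+\frac yv\Big)=(v+y)e^{1-(v+y)}\le1 .
\]
Sum over the family, and let $\theta\to0$ after $N\to\infty$.
\end{proof}

Let $\cU_0$ be the initial potential. Iterating Lemma~\ref{lem:step} and using
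Markov's inequality, the solver stops with $\cU<\eps$ with probability at most
$e^{-N(\cU_0-\eps)+o(N)}$. Since $\eta>0$ and $M/N\le\alpha$, the number $\cU_0$
is at least the supremum in Eq.~\eqref{eq:I} restricted to $c\ge c_0$. If the
solver stops at an open band, Proposition~\ref{prop:typ}(b) applies. Letting
$c_0,\eps\to0$ and $K\to\infty$, we obtain for every small $\delta>0$
\begin{equation}\label{eq:approx}
 \limsup_{N\to\infty}\frac1N\log
 P\Big(\min_{|x|=1}\|(Gx-\sigma)_-\|>3\delta\Big)\le-I .
\end{equation}

\subsection{Repairing an approximate solution}

The last step is a version of Kashin's theorem \cite{Kashin}. For each $K$ there
is $\theta>0$ such that, with probability at least $1-2e^{-KN}$,
\begin{equation}\label{eq:kashin}
 |G^Tv|+|v|_1\ge\theta\sqrt N\qquad\text{for all }v\in\R^M\text{ with }|v|=1 .
\end{equation}
Indeed, a violating $v$ is within $\sqrt\theta$ of a vector with
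$\lceil\theta N\rceil$ nonzero entries. For small $\theta$, such vectors in the
unit ball have a $\sqrt\theta$-net of size at most $e^N$. If
$|G|_{\rm op}\le R\sqrt N$, some net point $v'$ then has $|v'|\ge1/2$ and
$|G^Tv'|\le3R\sqrt{\theta N}$. For each $v'$ this has probability at most
$(CR\sqrt\theta)^N$, which proves the claim.

The left side of Eq.~\eqref{eq:kashin} is the support function of
$\{Gw+r:|w|\le1,\ |r|_\infty\le1\}$. So this set contains the ball of radius
$\theta\sqrt N$. Now let $\sigma'>\sigma$, and suppose that
$\|(Gx-\sigma')_-\|\le3\delta$ for a unit vector $x$. Then there is $w$ with
$|w|\le3\delta/\theta$ and $G(x+w)\ge\sigma'-3\delta/\theta$. For small $\delta$,
normalizing $x+w$ gives a solution at margin $\sigma$.

Eq.~\eqref{eq:approx} at margin $\sigma'$ thus bounds the left side of
Eq.~\eqref{eq:upper} by $-\min(K,I(\alpha,\sigma'))$. The inner infimum in
Eq.~\eqref{eq:I} is concave in $\sigma$, and it is finite by
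Eq.~\eqref{eq:bounds} below. It is therefore continuous, so $I$ is lower
semicontinuous in $\sigma$. Letting $K\to\infty$ and $\sigma'\downarrow\sigma$
proves Eq.~\eqref{eq:upper}.

\section{The Strategy of the Adversary}\label{sec:adversary}

We now prove the matching lower bound for $\alpha_0<\alpha<\acrit$. We use that
$I>0$ in this range, which is shown directly in Eq.~\eqref{eq:positive}.

\subsection{The saddle point}

Let $J_\eta(c)=J(c;0,0,\{0\})$ in the large-$N$ setting. As $\eta\downarrow0$ it
decreases to $J_0(c)$, the inner infimum in Eq.~\eqref{eq:I}. The function $J_0$
is continuous (Section~\ref{sec:thresholds}), so by Dini's theorem the
convergence is locally uniform. Since $\alpha>\alpha_0$, some profile has $S<0$.
Replacing it by $\min(\chi,\chi(0)+Lt)$ with $L$ large makes its slope bounded.
By scaling, there is then $c_0$ with $J_0<0$ on $(0,c_0]$. In particular
$I\le1/2c_0$ is finite.

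For small $\eta$, the maximum of $J_\eta$ on $[c_0,\infty)$ is thus attained at
some $c\in(c_0,1/2I]$. Let $(\lambda,\chi)$ be a minimizer at this $c$, and put
$\omega=\frac\eta2\|\lambda_1\|^2>0$. Since $\omega\le J_\eta(c)-J_0(c)$,
\begin{equation}\label{eq:costI}
 J_\eta(c)+\omega\le I+o(1)\qquad\text{as }\eta\to0 .
\end{equation}

By Lemmas~\ref{lem:CH}(a) and \ref{lem:stat}, the pair is stationary, $\Gamma$
has a first zero $q>0$, and $\chi=c+t$ on $[0,q]$. Let $\Phi=\Phi_{\chi+\eta}$,
and let $X_t$ be the process of Lemma~\ref{lem:CH}(b) started at $0$. Write
\begin{equation}
 \bar\chi=c+q,\qquad X=X_q,\qquad\Lambda=\Phi'(q,\cdot),\qquad
 h=X+\bar\chi\lambda_q,\qquad p=\|\lambda_q\|^2=\frac q{c\bar\chi}.
\end{equation}
The last equality is $\Gamma(q)=0$. Note that $\lambda_q=\Lambda(X)$.

\begin{lemma}\label{lem:saddle}
The profile $\chi$ is nonincreasing on $[q,1]$, and
\begin{equation}\label{eq:saddle}
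 \bar\chi\|\Lambda'(X)\|\le1,\qquad
 \cB_{q,h}(\lambda,\chi)+\frac\eta2\|\lambda_1\|^2=-\omega,\qquad
 \frac12\int_0^q\Gamma=J_\eta(c)+\omega .
\end{equation}
In the middle identity the pair is restricted to $[q,1]$.
\end{lemma}

\begin{proof}
Let $[0,q_1]$ be the interval on which $\chi$ strictly increases. There
$\chi/(\chi+\eta)$ strictly increases. By Lemma~\ref{lem:CH}(b,c),
$(\chi+\eta)^2\|\varphi\|^2$ is positive and nondecreasing. So
$\chi^2\Gamma'=\chi^2\|\varphi\|^2-1$ strictly increases, and $\Gamma'$ changes
sign at most once, from negative to positive. Since $q$ is the first zero,
$\Gamma'<0$ on $[0,q)$. As $t\uparrow q$, the function $\Phi''(t,\cdot)$
converges weakly and boundedly to $\Lambda'$, and the density of $X_t$ converges
in $L^1$. This gives the first claim of Eq.~\eqref{eq:saddle}.

Suppose $q_1>q$. If $q_1=1$, then $\Gamma(q_1)=0$. If $q_1<1$, then
$\Gamma(q_1)\le0$, since otherwise we could raise the slope on a short interval
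around $q_1$ toward its value at the left end. In both cases the sign pattern of
$\Gamma'$ gives $\Gamma<0$ on $(q,q_1)$. Lowering the slope toward $0$ there
contradicts stationarity. Hence $q_1=q$.

The directions $\xi(t)=\pm\chi(\max(t,q))$ are now allowed, and they give
$\int_q^1\chi\,d\Gamma=0$. Stationarity under rescaling the force gives
\[
 \ip{\lambda_1}{W_1-\sigma}+c\|\lambda_0\|^2+\int_0^1\chi\|\varphi\|^2+2\omega=0 .
\]
Also $h=W_q+c\lambda_0+\int_0^q\chi\,d\lambda$. Substituting, the middle
expression in Eq.~\eqref{eq:saddle} equals
$-\omega-\frac12\int_q^1\chi\,d\Gamma=-\omega$. In the same way
\[
 J_\eta(c)=-\omega-\frac c2\Gamma(0)-\frac12\int_0^q\chi\,d\Gamma
 =-\omega+\frac12\int_0^q\Gamma .\qedhere
\]
\end{proof}

\subsection{Planting the saddle point}

Define times by $t_0=0$ and
\begin{equation}
 \frac{t_k}{c\chi_k}=\|\lambda_{t_{k-1}}\|^2,\qquad\text{where }\chi_k=c+t_k .
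\end{equation}
On $[0,q]$ the function $\|\lambda_t\|^2$ strictly increases, and it exceeds
$t/(c\chi(t))$ by $\Gamma(t)$. So $t_k$ strictly increases to $q$. Put
$\rho_k=\sqrt{t_k-t_{k-1}}$ and $\nu_k=\sqrt{\chi_{k-1}/\chi_k}$.

At finite $N$, start from $X^0=0\in\R^M$. At step $k$ let
$\lambda^k=\Phi'(t_{k-1},X^{k-1})$, coordinatewise. Query the vector $u_k$
obtained by orthonormalizing $\lambda^k$ against $\lambda^1,\dots,\lambda^{k-1}$.
This produces $e_k$, $z_k$, and a value of $\nu$. Set
\[
 X^k=X^{k-1}+\rho_kz_k-\rho_k^2\lambda^k .
\]
Let $\mathcal E_n$ be the event that, for all $k\le n$, the $k$th value of $\nu$
is close to $\nu_k$, and the empirical law of $(X^1,\dots,X^k)$ is close in
$W_2$ to the law of $(X_{t_1},\dots,X_{t_k})$. The coordinates of
$(X^1,\dots,X^n)$ are independent copies of one Markov chain. If the tolerance
tends to zero slowly enough, then
\begin{equation}\label{eq:sanov}
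 P(\mathcal E_n)=e^{-NC_n+o(N)},\qquad
 C_n=\alpha\,\mathrm{KL}_n+\frac12\sum_{k\le n}\big(\nu_k^2-1-\log\nu_k^2\big).
\end{equation}
Here $\mathrm{KL}_n$ is the relative entropy of the target law with respect to
that chain. The upper bound is Sanov's theorem, and the lower bound follows from
a change of measure and the law of large numbers.

The numbers $C_n$ increase. By Girsanov's theorem, step $k$ contributes at most
\[
 \frac12\int_{t_{k-1}}^{t_k}\|\lambda_t-\lambda_{t_{k-1}}\|^2dt
 +\frac12\int_{t_{k-1}}^{t_k}\Big(\frac1{\chi(t)}-\frac1{\chi_k}\Big)dt
 =\frac12\int_{t_{k-1}}^{t_k}\Gamma .
\]
Hence $C_\infty=\lim C_n\le J_\eta(c)+\omega$, by Lemma~\ref{lem:saddle}.

On $\mathcal E_n$ the revealed vectors have limits, for which we keep the same
names. In the limit $\lambda^k=\lambda_{t_{k-1}}$. With $\lambda^0=0$,
\[
 \rho_k\nu_ku_k=\chi_{k-1}(\lambda^k-\lambda^{k-1}),\qquad
 \rho_kz_k=X_{t_k}-X_{t_{k-1}}+\rho_k^2\lambda^k .
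\]
The $z_k$ are martingale differences with bounded norms. In particular $z_k$ is
orthogonal to $U_k=\mathrm{span}(u_1,\dots,u_k)$. Identify the $e_k$ with the
standard basis of $\ell^2$. By Eq.~\eqref{eq:query}, the limit of $G$ on the
revealed directions is the bounded operator $Te_k=z_k+\nu_ku_k$. The sums
telescope:
\begin{equation}\label{eq:T}
 Tm_k=X_{t_k}+\chi_k\lambda^k,\qquad\text{where }m_k=\sum_{j\le k}\rho_je_j .
\end{equation}
So $m=\lim m_k$ has $|m|^2=q$ and $Tm=h$. Let $U_\infty$ be the closed span of
the $u_k$. It contains $\lambda_q$.

By Lemma~\ref{lem:saddle}, the band around $m$ has action at most $-\omega$. In
a nonconvex problem this is not enough, because a solution could lie elsewhere.
The main point is that the same bound holds on every band.

\begin{proposition}\label{prop:global}
For every $y\in\ell^2$ with $|y|\le1$, we have $V(|y|^2,Ty,U_\infty)\le-\omega$.
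\end{proposition}

\subsection{Directions orthogonal to the planted one}

We first reduce Proposition~\ref{prop:global} to multiples of $m$. Suppose
$\tilde u\perp U$ is a unit vector, and $\tilde z$ is a standard Gaussian
independent of $(g,U,\tilde u)$, where $g$ is any field. Then for
$t+\rho^2\le1$,
\begin{equation}\label{eq:peel}
 V\big(t+\rho^2,\ g+\rho(\tilde z+\tilde u),\ U+\R\tilde u\big)\le V(t,g,U).
\end{equation}
To see this, take a trial pair $(\tilde\lambda,\tilde\chi)$ for the right side.
By decoupling we may take the force to depend only on $g$, $U$ and $W$. Enlarge
the probability space so that $W_{t+\rho^2}-W_t=\rho\tilde z$, and restrict the
pair to $[t+\rho^2,1]$. Put $b=\ip{\tilde\lambda_t}{\tilde u}$. Since
$\tilde\chi$ is nonincreasing, $\cL$ changes by at most
\[
 \rho b-\frac12\tilde\chi(t)b^2-\frac{\rho^2}{2\tilde\chi(t)}\le0 .
\]

Now put $d_k=m_k-(t_k/q)m$, which is orthogonal to $m$. By Eq.~\eqref{eq:T},
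$Td_k=B_k+A_k$, where
\[
 B_k=X_{t_k}-\frac{t_k}qX,\qquad
 A_k=\chi_k\lambda^k-\frac{t_k}q\bar\chi\lambda_q .
\]
The law of the path is Wiener measure reweighted by a function of its endpoint.
So $B$ is a Brownian bridge independent of $X$. For $j\le k$ we have
$\ip{\lambda^j}{\lambda^k}=\ip{\lambda^j}{\lambda_q}=t_j/(c\chi_j)$, and hence
\begin{equation}
 \ip{A_k}{\lambda_q}=0,\qquad
 \ip{A_j}{A_k}=\E B_jB_k=d_j\cdot d_k=t_j\Big(1-\frac{t_k}q\Big).
\end{equation}
The three families have the same Gram matrix. Orthonormalizing them together
gives $T\tilde e_k=\tilde z_k+\tilde u_k$. The $\tilde z_k$ are independent
standard Gaussians, independent of $X$. The $\tilde u_k\in U_\infty$ are
orthonormal and orthogonal to $\lambda_q$, and $\tilde u_k$ is a function of
$X,\tilde z_1,\dots,\tilde z_{k-1}$.

For a finite sum $y=am+\sum_ky_k\tilde e_k$ with $|y|<1$, repeated use of
Eq.~\eqref{eq:peel} therefore gives
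\begin{equation}\label{eq:line}
 V(|y|^2,Ty,U_\infty)\le V(a^2q,ah,\R\lambda_q).
\end{equation}
Such $y$ are dense in the unit ball, and $V$ is continuous. It remains to bound
the right side by $-\omega$ when $a^2q<1$ and $a\ne1$.

\subsection{The planted direction}

Put $r=a^2q$, and fix $\eps>0$. For $b\in\R$ and a nonincreasing profile
$\tilde\chi$ on $[r,1]$, write $\tilde\Phi=\Phi_{\tilde\chi+\eta}$ and
\begin{equation}\label{eq:cV}
 \cV(a,b,\tilde\chi)=\alpha\E\,\tilde\Phi(r,aX+b\lambda_q)
 +\frac{(a\bar\chi-b)^2p}{2\tilde\chi(r)}+\frac12\int_r^1\frac1{\tilde\chi}
 +\frac\eps2\tilde\chi(r).
\end{equation}
Apart from the last term, this is Eq.~\eqref{eq:decouple} with
$\ell=\kappa\lambda_q$, where $\kappa=(a\bar\chi-b)/\tilde\chi(r)$. So it bounds
the right side of Eq.~\eqref{eq:line} from above. We restrict the sign of $b$,
and define
\[
 v(a)=\min\{\cV(a,b,\tilde\chi):\ (a-1)b\ge0,\ \tilde\chi\in\cC_0\}.
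\]
Write $\cV$ as a minimum over forces $\tilde\lambda$. On sublevel sets,
$\|\tilde\lambda_1\|$, $\tilde\chi(r)^{\pm1}$ and $b$ are then bounded, locally
uniformly in $a$. So the minimum is attained. Rescaling time transfers a
minimizer to nearby $a$, so $v$ is locally Lipschitz on each side of $a=1$.
Taking $b=0$ and the rescaled pair of Lemma~\ref{lem:saddle} gives
\begin{equation}\label{eq:at1}
 \limsup_{a\to1}v(a)\le-\omega+\eps\bar\chi/2 .
\end{equation}

We claim that $v$ does not increase as $a$ moves away from $1$. Take a
minimizer at $a$, and let
\[
 D=\partial_b\cV=\ip{\tilde\lambda_r}{\lambda_q}-\kappa p .
\]
Optimality in $b$ gives $(a-1)D\ge0$ and $bD=0$. There are two cases.

Suppose $D\ge0$. Either $D=0$, or else $a>1$, $b=0$ and $\kappa>0$. Either way
the Cauchy--Schwarz inequality gives $\kappa^2p\le\|\tilde\lambda_r\|^2$. The
first variation in $\tilde\chi$ has the form \eqref{eq:var}, with initial value
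\[
 \tilde\Gamma(r)=\|\tilde\lambda_r\|^2-\kappa^2p+\eps>0 .
\]
By the proof of Lemma~\ref{lem:stat}(a), $\tilde\chi$ is constant up to a first
zero of $\tilde\Gamma$. On that interval $\tilde\Gamma$ is convex, by
Lemma~\ref{lem:CH}(c). So $\tilde\Gamma'(r)<0$, which says
\begin{equation}\label{eq:AT}
 \tilde\chi(r)\,\|\tilde\Phi''(r,aX+b\lambda_q)\|\le1 .
\end{equation}

Suppose $D<0$. Then $a<1$ and $b=0$. Forces are nonnegative, so $\kappa>0$, and
hence $0<a<1$. Moving $a$ away from $1$ then lowers $r$.

Extend $\tilde\chi$ to the left as a constant. In both cases it is constant over
the values of $r$ swept by a small move of $a$ away from $1$. There $\tilde\Phi$
solves the backward heat equation, and with $b$ and $\tilde\chi$ held fixed,
\[
 \partial_a\cV=\ip{\tilde\Phi'}X-aq\ip1{\tilde\Phi''}+\kappa\bar\chi p
 -\frac{aq}{\tilde\chi(r)} .
\]
The density of $X$ is proportional to $\exp(-x^2/2q-\Phi(q,x))$. Integrating by
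parts,
\[
 \ip{\tilde\Phi'}X=q\ip{\tilde\Phi''}{a+b\Lambda'(X)}-q\ip{\tilde\Phi'}{\lambda_q}.
\]
Using $(\bar\chi-q)p=q/\bar\chi$, we arrive at
\begin{equation}\label{eq:key}
 \partial_a\cV=-qD-qb\left(\frac1{\bar\chi\,\tilde\chi(r)}
 -\ip{\tilde\Phi''}{\Lambda'(X)}\right).
\end{equation}
In the first case the bracket is nonnegative, by Eqs.~\eqref{eq:saddle} and
\eqref{eq:AT}. In the second case $b=0$, so no second derivative appears, and
Eq.~\eqref{eq:key} holds by continuity as a one-sided derivative. In both cases
$(a-1)\partial_a\cV\le0$.

The upper derivative of $v$ in the direction away from $1$ is therefore
nonpositive, which proves the claim. With Eq.~\eqref{eq:at1} and $\eps\to0$,
this proves Proposition~\ref{prop:global}.

\subsection{Covering the sphere}

Choose $n_0$ with $C_\infty-C_{n_0}<\eta\omega/9$, and take $K>C_\infty$. Let $y$
be in the unit ball of $\ell^2$, and let $y^n$ be its first $n$ coordinates. By
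Proposition~\ref{prop:global} and the continuity properties of $V$, there is
$n\ge n_0$ with $V(|y^n|^2,Ty^n,U_n)\le-\omega/2$.

Condition on the first $n$ queries, within $\mathcal E_n$. By
Proposition~\ref{prop:typ}(a), the median of $\cD$ on the band around $y^n$ is
at least $\sqrt{\eta\omega}-o(1)$, uniformly on this event. Also $\cD$ is
$N^{-1/2}$-Lipschitz in $G'$. So $\cD>\frac12\sqrt{\eta\omega}$ except with
conditional probability $e^{-N\eta\omega/9}$. When $|G|_{\rm op}\le R\sqrt N$,
this rules out every solution $x$ for which $(x\cdot e_1,\dots,x\cdot e_n)$ lies
in a fixed neighborhood of $y^n$.

These neighborhoods form a weakly open cover of the unit ball of $\ell^2$, which
is weakly compact. Take a finite subcover, with depths $n_i$, and let
$n_*=\max n_i$. By Eq.~\eqref{eq:sanov},
\[
 \punsat\ge P(\mathcal E_{n_*})-\sum_iP(\mathcal E_{n_i})e^{-N\eta\omega/9}-e^{-KN}
 \ge e^{-NC_\infty-o(N)} .
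\]
Recall that $C_\infty\le J_\eta(c)+\omega$. Letting $\eta\to0$ in
Eq.~\eqref{eq:costI} completes the proof of Eq.~\eqref{eq:main} for
$\alpha_0<\alpha<\acrit$.

\section{The Two Thresholds and the Order of the Transition}\label{sec:thresholds}

The remaining claims of Theorem~\ref{thm:main} can be read off the action. Put
\[
 \psi(s)=\inf\{S(\chi):\chi(0)=1,\ \chi'\le s\},\qquad s\ge0 .
\]
Since $S(k\chi)=S(\chi)/k$, we have $J_0(1/s)=s\psi(s)$ and
$I=\sup_{s>0}s\psi(s)$. A profile with $\chi(0)=1$ lies above $1-t$, and it lies
below $1$ if it is nonincreasing. By Eq.~\eqref{eq:CH} and monotonicity in
$\chi$,
\begin{equation}\label{eq:bounds}
 \log P(x+W_1>\sigma)\le\Phi_\chi(0,x)\le-\tfrac12\E(x+W_1-\sigma)_-^2 ,
\end{equation}
where the upper bound is for nonincreasing $\chi$. Hence $\psi$ is finite and
$0<\acrit<\infty$. The slope constraint reads $1/\chi(t)\ge1/(1+st)$, which is
jointly convex in $(1/\chi,s)$. So $\psi$ is convex, and $J_0$ is continuous.
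For $\alpha>\acrit$ we have $V(0,0,\{0\})<0$ at small $\eta$, and
Proposition~\ref{prop:typ}(a) gives $\punsat\to1$.

\textit{Below $\alpha_0$.} Every profile has
$S\ge(1-\alpha/\alpha_0)\frac12\int1/\chi$. So
$s\psi(s)\ge\frac12(1-\alpha/\alpha_0)\log(1+s)$, and $I=\infty$. Then
Eq.~\eqref{eq:main} follows from Eq.~\eqref{eq:upper}. For $\sigma\le0$ we have
$\alpha_0\ge1$, because
$\E\lambda_1W_1=\int\E\varphi\ge-\frac12\int(\chi\E\varphi^2+1/\chi)$. For
$\sigma>0$, a constant force gives
$S(c+t)\le\frac12\log(1+1/c)-\alpha\sigma^2/2c$, so $\alpha_0=0$.

\textit{The thresholds differ.} The number $\psi(0)$ is finite and concave in
$\alpha$, so it is locally Lipschitz and vanishes at $\acrit$. At $\acrit$, take
a minimizing sequence of pairs $(\lambda,\chi)$ for $\psi(0)$. Using the same
force at $x=L$ gives $\Phi_\chi(0,L)\le\Phi_\chi(0,0)+L\lambda_0+o(1)$. For large
$L$, Eq.~\eqref{eq:bounds} then keeps $\lambda_0$ away from zero. Subtracting
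$(\eps-t)_+$ from $\chi$ preserves concavity and changes the action by at most
$-\frac12\alpha\eps\lambda_0^2+O(\eps^2)$. So some profile has $S<0$ at $\acrit$,
and $\alpha_0<\acrit$.

\textit{The transition is second order.} Let $\alpha<\acrit$, $\chi(0)=1$ and
$\chi'\le s$. The profile $\hat\chi=\min(\chi,1)$ is nonincreasing, and
$\hat\chi\le\chi\le(1+s)\hat\chi$. By the definition of $\acrit$,
\[
 S(\chi)\ge\Big(\frac1{1+s}-\frac\alpha\acrit\Big)\frac12\int_0^1\frac1{\hat\chi}.
\]
Taking $1+s=\sqrt{\acrit/\alpha}$ gives a bound that holds at every margin,
\begin{equation}\label{eq:positive}
 I\ge\frac12\Big(1-\sqrt{\alpha/\acrit}\Big)^2 .
\end{equation}
For the other direction, fix $\alpha_1\in(\alpha_0,\acrit)$ and $s_0$ with
$\psi(s_0)<0$ at $\alpha_1$. For $\alpha\in[\alpha_1,\acrit]$, convexity gives
$\psi(s)\le\psi(0)-c_1s$ on $[0,s_0]$, with a fixed $c_1>0$. Beyond $s_0$ we have
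$\psi<0$. Hence $I\le\psi(0)^2/4c_1\le C(\acrit-\alpha)^2$. This completes the
proof of Theorem~\ref{thm:main}.

\section{Discussion}

The action proposed in Ref.~\cite{WH} for rare satisfiable instances also
governs the rare unsatisfiable ones, with or without convexity. There is an
independent check at $\sigma=0$. The affine profile $c+t$ has
$S=\log u-\alpha\log\frac{1+u}2$, where $u=\sqrt{1+1/c}$. For $1<\alpha<2$ the
maximum is at $u=1/(\alpha-1)$ and equals
\[
 \alpha\log2-\alpha\log\alpha+(\alpha-1)\log(\alpha-1).
\]
This is the rate of Wendel's exact formula
$\punsat=2^{1-M}\sum_{k\ge N}\binom{M-1}k$.

The proof also explains why there are two thresholds. The constraints are
one-sided, so their forces have a nonzero mean, which acts on $x$ like a random
field. An adversary can weaken that field, and the response to it, at a cost of
order $N$. The effect is linear in the distortion and the cost is quadratic,
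which makes the transition second order. Below $\alpha_0$ there is nothing to be
gained this way, and no budget of order $N$ is enough.

We have not treated the single density $\alpha=\alpha_0$, or found the speed of
decay below it. The proof uses that the patterns are Gaussian, and we make no
claim about the rate for other distributions. It would be interesting to know
how it changes for correlated patterns.

\appendix
\section{Details of the Typical Instance}\label{app}

Here we prove Proposition~\ref{prop:typ}. We begin with a Parisi formula at
positive temperature. Formulas of this kind are proved in
Refs.~\cite{OAfree,CM,OAjam}. We include a proof because we need unbounded
potentials that vary from row to row, together with orthogonal replicas. It
follows the schemes of Refs.~\cite{Guerra,ASS}.

\subsection{The free energy}

Take finitely many types $j$, with densities $\alpha_j>0$ and real parameters
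$h_j,\ell_j$. In this subsection $\ip ab=\sum_j\alpha_j\E a_jb_j$. For each type,
draw a Poisson number of Gaussian rows $g_\mu$, with mean $\alpha_jN$. Let
\[
 H(x)=\sum_\mu f_{j(\mu)}(g_\mu\cdot x),\qquad
 f_j(y)=-\frac{(h_j-\sigma+y)_-^2}{2\eta}-\ell_jy,\qquad
 Z=\int e^{\beta H(x)}dx ,
\]
where $dx$ is the uniform probability measure on the sphere. For a distribution
function $\zeta$ on $[0,1]$, put $\chi(t)=\beta\int_t^1\zeta$ and
\begin{align*}
 \Psi(\zeta)&=\min_\lambda\Big\{\ip{\lambda_1}{h-\sigma+W_1}
 +\frac\eta2\|\lambda_1\|^2+\frac\beta2\int_0^1\zeta(t)\|\lambda_t-\ell\|^2dt\Big\},\\
 \cP(\zeta)&=\Psi(\zeta)+\frac12\int_0^1\Big(\frac1{\chi(t)}-\frac1{\beta(1-t)}\Big)dt .
\end{align*}
The last term of $\Psi$ equals
$\frac12\chi(0)\|\lambda_0-\ell\|^2+\frac12\int\chi\|\varphi\|^2$. The functional
$\cP$ is lower semicontinuous, so it has minimizers.

\begin{lemma}\label{lem:parisi}
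We have $(\beta N)^{-1}\log Z\to\min\cP$ in probability. Suppose also that every
minimizer has $0$ in its support. Then there are sizes $N'<N$ with $N'/N\to1$
for which the following holds, in dimension $N'+1$ with means $\alpha_jN'$. For
any $k$ and $\eps>0$, with probability bounded away from zero, there are $k$ unit
vectors with $H\ge N(\min\cP-\eps)$ whose pairwise overlaps lie in $[-\eps,\eps]$.
\end{lemma}

We use the following standard facts \cite[Chapters 1--4]{Panchenko}. Add to
$\beta H$ the perturbation $N^{3/8}\sum_{p\ge1}2^{-p}v_pH_p$. Here the $H_p$ are
independent Gaussian fields with covariance $(x\cdot x')^p$, and the $v_p$ are
independent and uniform on $[1,2]$. Its supremum is $o(N)$.
\begin{enumerate}
\item If $\log Z$ has variance $O(N)$ for each $v$, the error in each
Ghirlanda--Guerra identity for the overlaps $Q_{ab}=x^a\cdot x^b$ tends to zero
on average over $v$.
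\item A limiting array that satisfies these identities is nonnegative. It is
determined by the law $\zeta$ of $Q_{12}$, and is a limit of overlap arrays of
Ruelle cascades.
\item Along a sequence with such a limit, adding finitely many fresh rows changes
$\E\log Z$ in the limit by a sum of terms $\phi(0,0)$, one for each row. Here
$\partial_t\phi+\frac12\phi''+\frac12\zeta\phi'^2=0$, and $\phi(1,\cdot)$ is the
logarithm of the weight of the row.
\item Reweighting a cascade by a function of independent marks attached to its
vertices preserves the averaged law of the tree overlap of two samples.
\end{enumerate}
The variance bound in fact 1 follows here from the Gaussian and Poisson
Poincar\'e inequalities. Fact 3 applies to our unbounded potentials by
truncation, since they have quadratic growth and are bounded above by linear
functions. For the potential $\beta f_j$ the solution is
\[
 \phi(t,y)=\beta\big[\Phi_{\chi+\eta}(t,h_j+y-\chi(t)\ell_j)-\ell_jy
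 +\tfrac12\chi(t)\ell_j^2\big].
\]
So raising each Poisson mean by $\alpha_j$ changes $\E\log Z$ by
$\beta\Psi(\zeta)+o(1)$.

\begin{proof}[Proof of Lemma~\ref{lem:parisi}]
\textit{Upper bound.} It suffices to consider $\zeta$ with finitely many atoms
$q_0<\dots<q_k<1$, since any $\zeta$ can be approximated by moving its mass
slightly to the left. Put $m_i=\zeta(q_i)$. Let $\lambda$ attain $\Psi(\zeta)$,
let $\pi(t)=\beta^2\|\lambda_t-\ell\|^2$, and let $\Pi$ be its primitive, which is
convex.

Take the Ruelle cascade whose tree overlap $\bar Q$ has law $\zeta$. Attach to
its leaves Gaussian vectors $Y\in\R^N$, with independent coordinates of
covariance $\pi(\bar Q)$. At time $s\in[0,1]$, use Poisson means $s\alpha_jN$ and
add the field $\sqrt{(1-s)N}\,Y\cdot x$. Along a subsequence on which the
identities hold and $Q=Q_{12}$ has limiting law $\zeta'$, the $s$-derivative of
$N^{-1}\E\log Z$ is
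\[
 \beta\Psi(\zeta')-\tfrac12\big(\pi(q_k)-\E Q\pi(\bar Q)\big)+o(1).
\]
Using $\lambda$ as a trial force gives
$\beta\Psi(\zeta')\le\beta\Psi(\zeta)+\frac12\E[\Pi(\bar Q)-\Pi(Q)]$. By convexity
of $\Pi$, the derivative is at most
\begin{equation}\label{eq:deriv}
 \beta\Psi(\zeta)-\tfrac12\big(\pi(q_k)-\E\bar Q\pi(\bar Q)\big)+o(1).
\end{equation}
The derivative is bounded, so this can be integrated over $s$ and $v$.

At $s=0$ we compare the sphere with a Gaussian measure, as in
Ref.~\cite{Talagrand}. Put $F(y)=y-1-\log y\ge0$ and $D_i=\int_{q_i}^1\zeta$.
Define $b_0=1/D_0\ge1$ and $b_{i+1}=b_i+m_i(\pi(q_{i+1})-\pi(q_i))$. The spherical
average of $e^{Y\cdot x}$ increases with the radius, so
\[
 \int e^{\sqrt NY\cdot x}dx\le\exp\Big(\frac{|Y|^2}{2b_k}+\frac N2F(b_k)+o(N)\Big).
\]
The cascade recursion then bounds $2N^{-1}\E\log Z$ at $s=0$, up to $o(1)$, by
\begin{multline*}
 F(b_k)+\frac{\pi(q_0)}{b_0}+\sum_{i<k}\frac1{m_i}\log\frac{b_{i+1}}{b_i}\\
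 =\int_0^1\Big(\frac\beta\chi-\frac1{1-t}\Big)dt+\pi(q_k)-\E\bar Q\pi(\bar Q)
 -\sum_{i=1}^k\Big(\frac1{m_{i-1}}-\frac1{m_i}\Big)F(b_iD_i).
\end{multline*}
The equality is a summation by parts, and the last sum is nonnegative. Combining
this with Eq.~\eqref{eq:deriv} gives
$\limsup N^{-1}\E\log Z\le\beta\cP(\zeta)$.

\textit{Lower bound.} To go from size $N$ to $N+1$, first add a dimension and
then raise the Poisson means. Let $\mathcal G$ denote the Gibbs average of the
intermediate system. Consider a sequence $(N,v)$ along which its overlaps satisfy
the identities and have limiting law $\zeta$. The new rows contribute
$\beta\Psi(\zeta)+o(1)$.

For the new dimension, put $y=\sqrt Nx_{N+1}$ and
\[
 A=\E\log\mathcal G\big[\sqrt{1+L}\,e^{-Ly^2/2}\big].
\]
Under the uniform measure multiplied by this weight, the total mass tends to one
and $y^2$ has mean at most $1/L+o(1)$. Apply Jensen's inequality with respect to
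this law of $y$ and the Gibbs measure in dimension $N$. Moving from the equator
to height $y$ lowers the exponent by at most $Cy^2+o(1)$ in expectation. For the
rows this holds because $f_j''$ is bounded and the new column is centered. For
the perturbation it follows by Gaussian integration by parts. So the new
dimension contributes at least $-A-C/L-o(1)$.

By rotation invariance, $y$ may be replaced in $A$ by $\sqrt N\,g\cdot x/|g|$,
with a fresh Gaussian $g$. Fact 3, for the quadratic potential $-Ly^2/2$, gives
\[
 -A\to\frac12\int_0^1\Big(\frac1{\chi/\beta+1/L}-\frac1{1-t+1/L}\Big)dt .
\]
Let $L\to\infty$ and use monotone convergence. The total increment has lower
limit at least $\beta\cP(\zeta)$. The increments are also bounded below
uniformly in $v$. Averaging over $v$ and summing over $N$ proves the formula for
$\E\log Z$. The variance bound gives convergence in probability.

\textit{Orthogonal replicas.} The increments average to $\beta\min\cP+o(1)$ over
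the sizes in $[(1-\eps_N)N,N)$, if $\eps_N\to0$ slowly. So we can choose $(N',v)$
in this range such that the identities hold in the limit and the increment tends
to $\beta\min\cP$. Every limiting $\zeta$ is then a minimizer, so
$\zeta(\eps/2)>0$. Suppose $i$ replicas have pairwise overlaps at most $\eps/2$.
By the identities, the next replica has a larger overlap with a given one of them
with conditional probability $(1-\zeta(\eps/2))/i$. So $k$ replicas have pairwise
overlaps in $[0,\eps/2]$ with limiting probability at least
$\zeta(\eps/2)^{k-1}$. Finally, a Gibbs sample has $\beta H\ge\log Z-o(N)$ with
probability tending to one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:typ}(a)}

At $t=1$ we have $V=-\|(h-\sigma)_-\|^2/2\eta$, and the claim is immediate.
Otherwise rescale to $t=0$. Take a nearly optimal pair $(\lambda,\chi)$ for $V$,
and put $\ell=P_U\lambda_0$. At finite $N$, use the same combination of the basis
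of $U$.

The matrix $P_U^\perp G'$ has the law of a Gaussian matrix $\tilde G$ with
$\dim U$ more columns, restricted to $(\tilde G^TU)^\perp$. On that subspace
$\ip\ell{\tilde Gx}=0$. Hence $-\cD^2/2\eta\le\max H/N$, where $H$ is built from
$\tilde G$, $h$ and $\ell$. When $|\tilde G|_{\rm op}=O(\sqrt N)$, we can round
$(h,\ell)$ to finitely many types and discard a small fraction of the rows to
reach Poisson counts, with an arbitrarily small error. Also $H/N$ is Lipschitz on
the sphere, so $\max H/N\le(\beta N)^{-1}\log Z+O(\beta^{-1}\log\beta)$. Finally,
the value of $\cP$ at the profile $\min(\chi,\beta(1-t))$ is at most
$\cL(\lambda,\chi)$, up to the rounding error. Apply Lemma~\ref{lem:parisi} and
let $\beta\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:typ}(b)}

It is enough to prove the bound along a subsequence of any sequence of open
bands. We may assume that $t$ converges. Taking $\varphi=0$ and $\chi\to\infty$
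in the definition of openness gives $\|(h-\sigma)_-\|\le\delta$. If $t\to1$, the
operator norm bound finishes the proof. Otherwise rescale to $t=0$, which divides
$h-\sigma$, $\delta$ and $\cD$ by the same convergent factor.

Openness implies $\cB+\frac14\|\lambda_1\|^2\ge-\delta^2$. Clip $h-\sigma$ to
$[0,L]$ and round it up to a fine grid. The original $\cD$ exceeds the new one by
at most $1.1\delta$. Raising a field only increases $\cB$. The rows clipped at
$L$ contribute at least $-\alpha\E(L+W_1)_-^2$ in total. Pass to a subsequence on
which the type frequencies converge, and increase each density slightly, so that
the Poisson counts exceed the true ones with high probability. Set $\eta=1$. We
have
\[
 \frac1\chi-\frac1{\beta(1-t)}\ge\frac1{\chi+1/2}-\frac1{\beta(1-t)+1/2}.
\]
So the objective in $\cP$ is at least
$\cB(\lambda,\chi+\frac12)+\frac14\|\lambda_1\|^2-O(\beta^{-1}\log\beta)$. For
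large $L$ and $\beta$, and a small increase in the densities, we get
$\min\cP\ge-1.1\delta^2$ for every $\ell$.

Choose $\ell$ to minimize $\min\cP$. This is possible: drop the term
$\frac12\chi(0)\|\lambda_0-\ell\|^2$, minimize over $(\lambda,\zeta)$, and set
$\ell=\lambda_0$. For this $\ell$, every minimizer has $\lambda_0=\ell$. The
first variation in $\zeta$ is then governed by
$\Gamma(t)=\int_0^t(\|\varphi\|^2-\chi^{-2})$, as in Eq.~\eqref{eq:var}.

We claim that $0$ is in the support of every minimizer. Suppose the support
starts at $q>0$. Then $q<1$, since $\cP$ is finite. We have $\Gamma(q)\le0$,
since otherwise we could lower $\zeta$ just to the right of $q$. On $[0,q)$ the
process $\varphi=\Phi''(t,X_t)$ is a martingale. By Lemma~\ref{lem:CH}(a),
$\Phi''(t,\cdot)$ is not constant, so $\|\varphi\|^2$ strictly increases. Thus
$\Gamma$ is strictly convex, and it is negative on $(0,q)$. Raising $\zeta$
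toward $\zeta(q')$ on $[0,q']$, with $q'$ just above $q$, now decreases $\cP$.
This proves the claim.

Consider the least violation of $k$ orthonormal vectors,
\[
 \cD_k=\min_{x^1,\dots,x^k\ \text{orthonormal}}
 \Big(\frac1k\sum_i\|(h-\sigma+G'x^i)_-\|^2\Big)^{1/2}.
\]
Lemma~\ref{lem:parisi} supplies $k$ nearly orthogonal vectors, which we can
orthonormalize at an arbitrarily small cost. Their mean then has length
$k^{-1/2}$, so the linear term of $H/N$ averages to $O(k^{-1/2})$. For large
fixed $k$, it follows that $\cD_k\le1.6\delta$ with probability bounded away from
zero.

The function $\cD_k$ is $(kN)^{-1/2}$-Lipschitz in $G'$. Gaussian concentration
gives $P(\cD_k>1.7\delta)\le e^{-kN\delta^2/300}$ for large $N$. Moreover
\[
 \frac1k\sum_i\|P_UG'x^i\|^2\le\frac{\dim U}k\,\frac{|G'|_{\rm op}^2}N .
\]
Taking $k$ large in terms of $K$, $\delta$ and $\dim U$, we find that one of the
$x^i$ has violation at most $1.8\delta$ for the matrix $P_U^\perp G'$, except with
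probability $e^{-KN}$. Undoing the clipping gives $\cD\le3\delta$. \qed

\end{document}
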